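# Telling Seepage from a Single Leak in Power-Law Water Pipes: A Steady-State Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what steady-state measurements reveal when a pipe may lose water everywhere along its length. Leakage is modeled by an arbitrary finite nonnegative measure. We assume noiseless data, level pipes, flow in one direction, a known friction exponent $n>1$, and one known leak exponent $\beta$ per pipe. If $n$ and $\beta$ are not both integers, we show that any open range of operating points determines the leakage measure and the resistance of a pipe. The same holds for single-source trees observed at their leaves. When $n\beta=1$, as for quadratic friction with orifice leaks, any two non-proportional measurements at both ends of a pipe decide whether it has exactly one leak. We also show that, for $p\ne2$, boundary data at one energy determine a nonnegative potential for the one-dimensional $p$-Laplacian.

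## I. Introduction

A water main loses water through bursts, and also through seepage from many small defects [2]. A burst can be repaired with one excavation, whereas seepage may call for replacing the pipe. It is therefore useful to know whether sensors can tell the two apart.

Lindström, Gracy, Magnússon and Sandberg [1] assume that there is exactly one leak and that friction is known. They locate the leak in a pipe by a closed formula, and in a tree by comparing apparent pressures. Their formula, however, returns a point on the pipe for any leakage whatsoever. *Can seepage imitate a single leak as the operating point varies? If it cannot, how much does the drift of the computed location say about the true leakage?*

At one operating point, different pairs of leaks are indistinguishable, and transients have been used to separate them [3]. Leaks that appear one after another can be tracked by filtering [4]. Network methods, from [5] to the recent [6], [7], search among finitely many candidate sites. Well-posedness for a single leak in parallel pipes is studied in [8]. We know of no uniqueness theorem for steady-state data that allows a general distribution of leakage.

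The question is also a one-dimensional nonlinear Calderón problem. For the weighted $p$-Laplacian with $p\neq 2$, boundary data determine a smooth weight in dimension three and higher [9]. On an interval they determine only one integral of the weight [10, Theorem 2.2]. Leakage enters as a potential instead of a weight, and we find that a potential is completely determined.

Under the modeling assumptions of Section II, the contributions are as follows.

i) If $n$ and $\beta$ are not both integers, any open range of steady states determines an arbitrary leakage measure and the resistance of the pipe; see Theorem 1. For $n\beta=1$ and known resistance, the drift of the location computed in [1], together with one flow ratio, already determines the measure; see Corollary 2.

ii) For $n\beta=1$, two non-proportional measurements always satisfy an inequality between apparent pressures, with equality exactly when there is one leak. The test does not involve the resistance. It extends to $1/n\le\beta\le1$ under a condition on the readings; see Theorem 2.

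iii) The uniqueness result extends to single-source trees in which all resistances and leakage measures are unknown; see Theorem 3.

When $n\beta\ne1$, scaling produces a small parameter, and Theorem 1 follows by linearization, a familiar device in nonlinear inverse problems [11]. The standard case $n=2$, $\beta=1/2$ is scale invariant and has no such parameter. For finitely many leaks it concerns words in translations and powers, and is akin to Cohen's freeness theorem [12]. For general measures we continue the steady states to complex values, past a point where the pressure vanishes. This gives a nonlinear Volterra system, to which we apply Abel inversion [13]. The passage from local to global uniqueness follows the pattern of local Borg–Marchenko theory [14].

### Paper Outline

Section II gives the model. Sections III and IV treat a single pipe and a tree. Section V contains two examples, and Section VI lists what remains open. The proofs are in the Appendix.

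### Notations

We write $|\mu|$ for the total variation of a measure and $\delta_s$ for the unit mass at $s$. For functions of $(h,a)$, put $J(f,g)=f_hg_a-f_ag_h$. The letter $K$ denotes a constant that may change from line to line.

## II. Preliminaries

### A. Pipes with Distributed Leakage

We measure position $s\in[0,L]$ by hydraulic resistance, starting from the outlet. On a uniform pipe, $s/L$ is the fraction of the physical length. A *pipe* is a pair $(L,\mu)$, where $L>0$ and $\mu$ is a finite nonnegative Borel measure on $[0,L)$. Given the outlet head $h>0$ and outlet flow $a>0$, the head and flow are

$$
H(s)=h+\int_0^s q(x)^n\,dx,\qquad q(s)=a+\int_{[0,s)}H^\beta\,d\mu. \tag{1}
$$

A single leak with leak constant $C$ is $\mu=C\delta_s$. Fully rough Darcy–Weisbach friction has $n=2$, and Hazen–Williams friction has $n=1.852$.

To treat atoms and densities together, fill in the jumps of the graph of $M(s)=\mu([0,s))$. Parametrize the resulting monotone path as $(s(r),m(r))$ with $\dot s+\dot m=1$. Position $s$ corresponds to $r=s+M(s)$, and (1) becomes

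$$
\dot H=\dot s\,q^n,\qquad \dot q=\dot m\,H^\beta. \tag{2}
$$

Let $\Omega$ be the set of $(h,a)\in(0,\infty)^2$ for which the solution reaches the inlet. On $\Omega$ define the transfer map

$$T=(G,Q):(h,a)\mapsto(H(L),q(L)).$$

**Lemma 1.** *The set $\Omega$ is open and contains, with each of its points, all coordinatewise smaller positive points. The map $T$ is real analytic, $\det DT=1$, $G_h,G_a,Q_a>0$, and $Q_h\ge0$. If $n\beta=1$, then $\Omega=(0,\infty)^2$.*

When $n\beta=1$, the scaling $(H,q)\mapsto(\lambda^nH,\lambda q)$ preserves solutions. We call states related in this way *proportional*. The usual Riccati variable for half-linear equations [15], here in the form $z=H/q^n$, satisfies

$$
\dot z=\dot s-n\dot m\,z^{1+\beta},\qquad \frac{d}{dr}\log q=\dot m\,z^\beta. \tag{3}
$$

### B. Problem Formulation

**Assumption 1.** *Each pipe obeys (1) with known exponents $n>1$ and $\beta>0$. Heads and flows are positive, and measurements are exact.*

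This assumption is in force unless stated otherwise. A *snapshot* is the reading $(H_0,q_0,H_L,q_L)=(h,a,G,Q)$ of one steady state. For $\mu\ne0$, the formula of [1, Theorem 1] places the leak at distance

$$
x^*=\frac{H_L-H_0-Lq_0^n}{q_L^n-q_0^n}\in(0,L] \tag{4}
$$

from the inlet. We call $x^*$ the *apparent location*. Our task is to recover $(L,\mu)$ from snapshots, and to decide from a few of them whether $\mu$ is a single leak.

## III. Leakage Profile – Single Pipe

**Theorem 1.** *Suppose that $n$ and $\beta$ are not both integers. Let $(L_1,\mu_1)$ and $(L_2,\mu_2)$ be pipes with these exponents. If*

$$J(G_1,G_2)=0 \tag{5}$$

*on a nonempty open subset of $\Omega_1\cap\Omega_2$, then $L_1=L_2$ and $\mu_1=\mu_2$. In particular, this holds if $G_1=G_2$ on such a set.*

Thus the inlet flow need not be measured. Even the values of the inlet head are unnecessary, since (5) concerns only its level curves. In the scale-invariant case, a piece of one level curve is enough.

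**Corollary 1.** *Let $n\beta=1$. If $G_1$ and $G_2$ are each constant on the same nontrivial arc in $(0,\infty)^2$, then the two pipes are equal.*

In words, suppose that the pipe is fed by a reservoir of fixed but unknown level. A consumer who turns a valve slightly, and records head against flow, has data that determine all the leakage upstream.

The next result answers the question about drift. For $n\beta=1$, the apparent location depends only on $t=H_0/q_0^n$.

**Corollary 2.** *Let $n\beta=1$, let $L$ be known, and let $\mu\ne0$. The function $x^*(t)$ on a nonempty open interval, together with $q_L/q_0$ at one point of that interval, determines $\mu$. It is constant on the interval if and only if $\mu$ is a single leak.*

With $n=1/(p-1)$ and $\beta=p-1$, system (1) is the equation $(|H'|^{p-2}H')'=\mu H^{p-1}$. In the next statement we allow $n<1$.

**Corollary 3.** *Let $1<p<\infty$ with $p\ne2$, and let $L$ be known. The transfer map of this equation on any nonempty open subset of $(0,\infty)^2$ determines the finite nonnegative measure $\mu$ on $[0,L)$.*

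This fails for $p=2$, where $T$ is linear and carries only three numbers.

**Remark 1.** For $\beta=1/n$, a flow-dependent friction factor can be allowed. Replace $q^n$ in (1) by a positive analytic function $U$ on $(q_*,\infty)$ with $U(q)/q^n\to1$. The Colebrook–White law for a rough pipe has this form, with $n=2$. If $G_1=G_2$ on an open subset of $\{h>0,\ a>q_*\}$, then equality holds on that whole set by analyticity. By continuous dependence, $\lambda^{-n}G_j(\lambda^nh,\lambda a)$ tends to the inlet head of (1) as $\lambda\to\infty$. Theorem 1 then shows that the pipes are equal.

No finite set of operating points determines every profile. Indeed, $N$ operating points give $2N$ numbers, which depend continuously on the constants of $2N+1$ small leaks. By invariance of domain, this dependence is not injective. Nevertheless, two snapshots can separate a single leak from *every* other profile.

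Consider two snapshots of a pipe with $\mu\ne0$, and mark the second with a tilde. For $i\in\{0,L\}$, define

$$
\kappa=\left(\frac{\tilde q_L-\tilde q_0}{q_L-q_0}\right)^{1/\beta},\qquad
B_i=\left(\frac{\tilde q_i}{q_i}\right)^n,\qquad
H_i^*=\frac{\tilde H_i-B_iH_i}{\kappa-B_i}. \tag{6}
$$

Suppose that there is a single leak, with head $H_\lambda$ in the first snapshot. Its head in the second is $\kappa H_\lambda$. Comparing the head losses between the leak and end $i$ gives

$$\kappa H_\lambda-\tilde H_i=B_i(H_\lambda-H_i). \tag{7}$$

Hence $H_i^*$ is the *apparent pressure at the leak*, as seen from end $i$.

**Theorem 2.** *Let $\mu\ne0$, and suppose that one of the following holds:*

*(a) $n\beta=1$, and the snapshots are not proportional;*

*(b) $1/n\le\beta\le1$, $\tilde q_0\ge q_0$, $\tilde q_L\ge q_L$, and $\tilde H_L>B_LH_L$.*

*Then the denominators in (6) are nonzero, and*

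$$H_0^*\ge H_L^*>0.$$

*The equality $H_0^*=H_L^*$ holds if and only if $\mu=C\delta_s$ for some $C$ and $s$. In that case, with $H^*$ the common value,*

$$
s=\frac{H^*-H_0}{q_0^n},\qquad L-s=\frac{H_L-H^*}{q_L^n},\qquad C=\frac{q_L-q_0}{(H^*)^\beta}. \tag{8}
$$

In [1], the second snapshot is used to find the leak exponent. When the exponent is known and (a) or (b) holds, it can instead verify the single-leak assumption and calibrate the friction.

## IV. Leakage Profile – Distribution Tree

Consider a finite tree whose root is a source attached to one pipe. The other leaves are consumers. Every remaining vertex is a junction with no demand and at least two outgoing pipes, so pipes in series count as one. Each pipe $e$ has its own $(L_e,\mu_e)$ and its own known exponent $\beta_e$. A leak at a junction belongs to the pipe that feeds it.

Heads agree and flow is conserved at the junctions. A steady state is *positive* if all heads are positive and all flows are directed strictly away from the root. Its *readings* are the head at the source, and the head and flow at every consumer.

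**Theorem 3.** *Consider two networks on the same tree, with the same exponents, such that $n$ and $\beta_e$ are never both integers. Fix a positive steady state of the first network. Suppose that, for every nearby steady state of the first network, the second has a positive steady state with the same readings. Then the two networks have the same $L_e$ and $\mu_e$ on every pipe.*

The algorithm of [1] uses leak-free branches to compute the true head at a junction. Here every branch may leak, so that head is not available. A neighboring branch does reveal whether the head has *changed*, and this is all that (5) requires.

## V. Examples

The following values are exact, with $n=2$ and $\beta=1/2$.

| Pipe | First snapshot | Second snapshot | $H_0^*$ | $H_L^*$ |
|---|---|---|---|---|
| $L=2,\ \mu=\delta_1$ | $(3,1,13,3)$ | $(8,1,25,4)$ | $4$ | $4$ |
| $L=3,\ \mu=\delta_0+\delta_2$ | $(1,1,34,5)$ | $(1,11,1130,29)$ | $480/403$ | $1376/1339$ |

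In the first row, Theorem 2 shows that no other pipe with these exponents produces the two snapshots, whatever its resistance or seepage. In the second row, each snapshot alone is explained by one leak, at $x^*=5/4$ and $x^*=383/360$ respectively. The gap between $H_0^*\approx1.19$ and $H_L^*\approx1.03$ shows that no choice of resistance reconciles the two explanations.

## VI. Conclusion

We showed that, under Assumption 1 and unless both exponents are integers, an open range of steady states determines arbitrary leakage in a pipe or a single-source tree. For $n\beta=1$, two non-proportional snapshots decide whether a pipe has exactly one leak.

The nonlinear integer cases, such as $n=2$ and $\beta=1$, are not settled here. Neither are several leak exponents within one pipe, or networks with loops. Our results concern exact data, and we prove no stability estimate. The resolution attainable with noisy sensors remains to be determined.

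## References

[1] L. Lindström, S. Gracy, S. Magnússon and H. Sandberg, "Leakage localization in water distribution networks: A model-based approach," arXiv:2204.00050, 2022.

[2] G. Germanopoulos, "A technical note on the inclusion of pressure dependent demand and leakage terms in water supply network models," *Civil Engineering Systems*, 1985.

[3] C. Verde, N. Visairo and S. Gentil, "Two leaks isolation in a pipeline by transient response," *Advances in Water Resources*, 2007.

[4] J. A. Delgado-Aguiñaga et al., "Multi-leak diagnosis in pipelines based on extended Kalman filter," *Control Engineering Practice*, 2016.

[5] R. S. Pudar and J. A. Liggett, "Leaks in pipe networks," *Journal of Hydraulic Engineering*, 1992.

[6] T. Mu et al., "Water-network decisions share one hydraulic gradient, and it can now be computed exactly," arXiv:2609.06323, 2026.

[7] A. Ajoodani, S. Nazif and P. Ramazi, "Multiple leak localization in water distribution networks through graph neural networks," arXiv:2610.35972, 2026.

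[8] V. Molnö and H. Sandberg, "On well-posedness of leak localization in parallel pipe networks" (title quoted from memory).

[9] D. Qiu, X. Xu, Y. Zhao and T. Zhou, "On an inverse boundary value problem for the weighted $p$-Laplace equation," arXiv:2612.07881, 2026.

[10] T. Brander, "Calderón's problem for $p$-Laplace type equations," arXiv:1604.05844, 2016.

[11] M. Lassas, T. Liimatainen, Y.-H. Lin and M. Salo, "Inverse problems for elliptic equations with power type nonlinearities," arXiv:1903.12562, 2019.

[12] S. D. Cohen, "The group of translations and positive rational powers is free," *Quarterly Journal of Mathematics*, 1995.

[13] R. Gorenflo and S. Vessella, *Abel Integral Equations*, Springer, 1991.

[14] B. Simon, "A new approach to inverse spectral theory, I. Fundamental formalism," *Annals of Mathematics*, 1999.

[15] O. Došlý and P. Řehák, *Half-Linear Differential Equations*, Elsevier, 2005.

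## Appendix

### A. Proof of Lemma 1

The right side of (2) is measurable in $r$ and analytic in the state, with locally uniform bounds. Hence $\Omega$ is open and $T$ is analytic. The system is cooperative, so smaller initial data give smaller solutions.

The matrix of the variational equation has zero diagonal and off-diagonal entries $n\dot s q^{n-1}\ge0$ and $\beta\dot mH^{\beta-1}\ge0$. Together with $L>0$, this gives the determinant and the signs. If $n\beta=1$, then $\frac{d}{dr}(H+q^n)\le K(H+q^n)$, which excludes blow-up. ∎

### B. Proof of Theorem 1 when $n\beta\ne1$

By Lemma 1, any two points of $\Omega_1\cap\Omega_2$ are joined inside it through their coordinatewise minimum. By analyticity, (5) holds on all of $\Omega_1\cap\Omega_2$. Put $\varepsilon=\lambda^{n\beta-1}$, which takes every positive value as $\lambda$ varies.

*Suppose that $\beta$ is not an integer.* The substitution $(H,q)\mapsto(\lambda^{-n}H,\lambda^{-1}q)$ replaces $\mu_j$ by $\varepsilon\mu_j$ and preserves (5). Near any fixed $(h,a)$, the new solutions exist for small $\varepsilon$ and are analytic in $(h,a,\varepsilon)$. Their inlet heads are

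$$
h+L_ja^n+\varepsilon f_j+O(\varepsilon^2),\qquad
f_j=na^{n-1}\int(L_j-s)(h+sa^n)^\beta\,d\mu_j(s).
$$

At order zero, (5) gives $L_1=L_2=L$. At order one, it says that $f_2-f_1$ is constant on each curve $h+La^n=\text{const}$. Letting $a\to0$ along the curve shows that the constant is zero. Hence

$$\int(L-s)(t+s)^\beta\,d(\mu_1-\mu_2)(s)=0\qquad(t>0).$$

Expand at $t=\infty$. No coefficient $\binom\beta k$ vanishes, so all moments of $(L-s)(\mu_1-\mu_2)$ are zero. Therefore $\mu_1=\mu_2$ on $[0,L)$.

*Suppose that $n$ is not an integer.* The substitution $(H,q)\mapsto(\lambda^{-1}H,\lambda^{-\beta}q)$ multiplies the friction term by $\varepsilon$. The inlet heads become

$$h+\varepsilon\int_0^{L_j}\bigl(a+h^\beta M_j(s)\bigr)^n ds+O(\varepsilon^2).$$

At order one and $h=1$, (5) says that $\int_0^{L_j}(a+M_j)^{n-1}ds$ is independent of $j$. Expanding at $a=\infty$ shows that $\int_0^{L_j}M_j^k\,ds$ is independent of $j$ for every $k\ge0$. Thus $L_1=L_2$, and $M_1,M_2$ have the same distribution. Both are nondecreasing and left-continuous, so they are equal. ∎

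### C. Proof of Theorem 1 when $n\beta=1$

Here $0<\beta<1$. It suffices to prove the following local statement:

$$\text{(5) implies that }\mu_1=\mu_2\text{ on }[0,\varepsilon)\text{ for some }\varepsilon>0. \tag{9}$$

To see this, assume $L_1\le L_2$, and let $s_0\le L_1$ be maximal with $\mu_1=\mu_2$ on $[0,s_0)$. The transfer map of this common part is a local diffeomorphism. If $s_0<L_1$, the two remaining pipes therefore satisfy (5), and (9) contradicts maximality.

If $s_0=L_1<L_2$, then $G_2=\hat G\circ T_1$, where $\hat G$ is the inlet head of the rest of the second pipe. This gives $J(G_1,G_2)=\hat G_a\circ T_1>0$, again a contradiction. So the pipes are equal. We now prove (9).

**Step 1: Reduction to the scalar equation.** Put $g_j(t)=G_j(t,1)$ and $k_j(t)=Q_j(t,1)$. By homogeneity, at $(t,1)$ we have $G_a=n(g-tg')$ and $Q_a=k-ntk'$. Thus $\det DT_j=1$ reads

$$g_j'k_j-ng_jk_j'=1. \tag{10}$$

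Likewise, (5) reads $g_1'g_2=g_1g_2'$ on an interval. By analyticity, $g_2/g_1$ is constant on $(0,\infty)$.

Let $w_j=k_jg_j^{-\beta}$, which is the inlet value of $z^{-\beta}$ when $z(0)=t$. By (10), $w_j'=-\beta g_j^{-1-\beta}$. Hence there are real constants $c_1>0$ and $c_2$ with

$$w_2(t)=c_1w_1(t)+c_2\qquad(t>0). \tag{11}$$

**Step 2: Complex states.** Fix $0<\delta<\min L_j$ so small that $|q-1|\le(4\delta)^\beta\max_j|\mu_j|$ implies $|n\log q|\le1/3$. Powers of $H$ and $z$ are taken with argument in $(-\pi/2,3\pi/2)$. All other powers and logarithms are principal.

In either pipe, solve (2) from position $\delta$ toward the outlet, starting from

$$(H,q)=(y,1),\qquad |y|<2\delta,\quad \operatorname{Re}y>0,\quad\operatorname{Im}y>0.$$

As long as the solution exists, a continuity argument gives $|H|\le4\delta$ and $|n\log q|\le1/3$. So $H$ moves in directions within $\pi/6$ of the negative real direction.

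While $\operatorname{Re}H>0$, we have $|\arg z|<2\pi/3$, and hence $|\operatorname{Im}z^{1+\beta}|\le K|\operatorname{Im}z|$. By (3) and Gronwall's inequality, $\operatorname{Im}z\ge e^{-K}\operatorname{Im}y>0$. During this stage, $H$ therefore stays away from zero and has argument in $(-\pi/6,\pi/2)$. It can leave the right half-plane only through a point of the positive imaginary axis. Afterwards it stays in the leftward cone of half-angle $\pi/6$ with that vertex. This cone misses zero and lies in $\{\pi/2\le\arg H\le7\pi/6\}$.

Consequently, the solution reaches the outlet and is holomorphic in $y$. Moreover, $z$ takes values in

$$\Sigma=\{-\pi/3\le\arg z\le4\pi/3\}\cup\{0\}.$$

The function $z^{1+\beta}$ is Lipschitz on bounded subsets of $\Sigma$. By Gronwall's inequality, $\Sigma$-valued solutions of the first equation in (3) are unique and depend on $y$ in a Lipschitz way. So $z$ extends continuously to real $y\in(0,2\delta)$. By (3), so do $q$ and $H=zq^n$. Write $Z_j(y)$ for the outlet value of $z$ in pipe $j$.

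**Step 3: States whose pressure vanishes at one point.** For $0\le\sigma<\delta$, solve the real equation for $z$ upstream, starting from $z=0$ at position $\sigma$. Since $\dot s-Kz\le\dot z\le\dot s$, we have $0<z(s)\le s-\sigma$ for $s>\sigma$. The value $y_j(\sigma)=z(\delta)$ is continuous and strictly decreasing in $\sigma$, by Gronwall's inequality and uniqueness.

The state of Step 2 with $y=y_j(\sigma)$ agrees with this real solution on $[\sigma,\delta]$. Its flow at $\sigma$ is positive, and we rescale the state so that this flow is $1$. For $s\le\sigma$, denote its flow by $q_j(\sigma,s)$, and write $z=-\zeta_j(\sigma,s)$. From $H(s)=-\int_s^\sigma q^n$ and (2), we get

$$
q_j=1+O\bigl((\sigma-s)^\beta\bigr),\qquad
\zeta_j=(\sigma-s)\Bigl(1+O\bigl((\sigma-s)^\beta\bigr)\Bigr). \tag{12}
$$

Also $|\arg\zeta_j|\le\pi/3$, so

$$z^\beta=\omega\zeta_j^\beta,\qquad\omega=e^{i\pi\beta}.$$

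We claim that $\zeta_j$ is continuously differentiable in $\sigma$, with

$$\partial_\sigma\zeta_j(\sigma,s)=q_j(\sigma,s)^{-n-1}. \tag{13}$$

For $\sigma<\sigma'$, put $\Delta=\zeta_j(\sigma',\cdot)-\zeta_j(\sigma,\cdot)$. By (12), its value at position $\sigma$ is $(\sigma'-\sigma)(1+o(1))$. Downstream of $\sigma$, (3) gives

$$\dot\Delta=-(n+1)\,\dot m\,\langle z^\beta\rangle\,\Delta,$$

where $\langle z^\beta\rangle$ is the mean of $z^\beta$ on the segment joining the two solutions. Thus $\Delta=O(\sigma'-\sigma)$. It follows that $\langle z^\beta\rangle-z^\beta\to0$ uniformly as $\sigma'-\sigma\to0$. By the second equation in (3), $q_j$ is continuous in $\sigma$, and integrating the equation for $\Delta$ gives (13).

**Step 4: Matching the two pipes.** Let $F_j(y)$ be the inlet value of $z^{-\beta}$ when $z(\delta)=y>0$. This function is real analytic, and $F_j'<0$. As $t\downarrow0$, the value at $\delta$ of the solution with $z(0)=t$ decreases to $y_j(0)$. By (11), the function

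$$\chi=F_2^{-1}\circ(c_1F_1+c_2)$$

is therefore defined and analytic near $y_1(0)$. It satisfies $\chi(y_1(0))=y_2(0)$ and $\chi'>0$. Moreover, $Z_1=Z_2\circ\chi$ on an interval immediately to the right of $y_1(0)$, since both sides there equal $t$.

Near $y_1(0)$, the map $\chi$ preserves the upper half-plane. By Step 2, both $Z_1$ and $Z_2\circ\chi$ are holomorphic in a small upper half-disc centered at $y_1(0)$, and continuous up to its diameter. Schwarz reflection, applied to their difference, shows that they agree on the whole diameter.

For small $\sigma\ge0$, define $\tau(\sigma)=y_2^{-1}(\chi(y_1(\sigma)))$. This function is continuous and increasing, $\tau(0)=0$, and

$$\zeta_1(\sigma,0)=\zeta_2(\tau(\sigma),0).$$

By (12) and (13), the real parts of $\zeta_j(\cdot,0)$ are $C^1$ with positive derivative near zero. Hence $\tau$ is $C^1$ with $\tau'>0$ on some interval $[0,\varepsilon]$.

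We now use $\tau$ to change coordinates in the second pipe. From here on, $q_2(\sigma,s)$ and $\zeta_2(\sigma,s)$ stand for their former values at $(\tau(\sigma),\tau(s))$. For Borel sets $A\subset[0,\varepsilon)$, put

$$\nu_1(A)=\mu_1(A),\qquad\nu_2(A)=\mu_2(\tau(A)),$$

and put $\rho_1=1$ and $\rho_2=\tau'$. Equation (13) and the derivative of the matching identity give

$$
\partial_\sigma\zeta_j=\rho_j(\sigma)\,q_j^{-n-1},\qquad
\rho_2(\sigma)=\left(\frac{q_2(\sigma,0)}{q_1(\sigma,0)}\right)^{n+1}. \tag{14}
$$

Write $\ell_j=\log q_j$. Since $\rho_2$ is positive and the $q_j$ are close to $1$,

$$\operatorname{Im}\ell_1(\sigma,0)=\operatorname{Im}\ell_2(\sigma,0)\qquad(0\le\sigma\le\varepsilon). \tag{15}$$

**Step 5: A Volterra system.** Let $c=c(x)=\nu_j(\{x\})$. Across position $x<\sigma$, the flow changes according to

$$q_j(\sigma,x+)=q_j(\sigma,x)\bigl(1+c\,\omega\zeta_j(\sigma,x)^\beta\bigr).$$

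Together with (3), this gives

$$\ell_j(\sigma,s)=-\int_{[s,\sigma)}c^{-1}\log\bigl(1+c\,\omega\zeta_j(\sigma,x)^\beta\bigr)\,d\nu_j(x),$$

where the integrand means $\omega\zeta_j^\beta$ if $c=0$. The integrand vanishes at $\sigma=x$. Differentiate it in $\sigma$ using (14), and apply Fubini's theorem. The result is

$$
\ell_j(\sigma,s)=-\beta\omega\int_s^\sigma\!\int_{[s,\xi)}(\xi-x)^{\beta-1}N_j(\xi,x)\,d\nu_j(x)\,d\xi, \tag{16}
$$

where

$$
N_j(\xi,x)=\frac{\rho_j(\xi)\,P_j(\xi,x)^{\beta-1}}{q_j(\xi,x)^n\,q_j(\xi,x+)},\qquad
P_j(\xi,x)=\frac{\zeta_j(\xi,x)}{\xi-x}.
$$

On the diagonal we set $q_j(x,x+)=1$ and $P_j(x,x)=\rho_j(x)$. By (14), $P_j(\xi,x)$ is the mean of $\rho_j(\cdot)q_j(\cdot,x)^{-n-1}$ over $[x,\xi]$.

For a function $f(\sigma,x)$ on $0\le x\le\sigma\le\varepsilon$, define

$$\|f\|=\sup_x\Bigl(\sup_{[x,\varepsilon]}|f(\cdot,x)|+\operatorname{Var}_{[x,\varepsilon]}f(\cdot,x)\Bigr).$$

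We use three properties of this norm.

1. It is a Banach algebra norm. Thus the exponential is Lipschitz near $0$, and powers are Lipschitz near $1$, with constants independent of $\varepsilon$.
2. It does not increase under an average $\int_0^1f(x+\theta(\sigma-x),x)\,d\pi(\theta)$, where $\pi$ is a probability measure.
3. Variation is lower semicontinuous under pointwise limits. Extending $\ell_j$ by zero for $\sigma<x$, we see that bounds for $\ell_j$ and $\ell_1-\ell_2$ also hold for their right limits in $x$.

Below, $K$ is independent of small $\varepsilon$. Set

$$d=|\nu_1-\nu_2|,\qquad E=\|\ell_1-\ell_2\|.$$

For any bounded kernel $N$ and signed measure $\nu$, the right side of (16) has norm at most $K\varepsilon^\beta|\nu|\sup|N|$. The kernels $N_j$ are bounded, by (12) and (14), and $|\nu_j|\le|\mu_j|$. So $\|\ell_j\|\le K\varepsilon^\beta$.

By (14), $\|\rho_2-1\|\le KE\le K\varepsilon^\beta$. The three properties now give

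$$\|N_j-1\|\le K\varepsilon^\beta,\qquad\|N_1-N_2\|\le KE. \tag{17}$$

Subtracting the two equations (16) yields $E\le K\varepsilon^\beta(d+E)$. For small $\varepsilon$, therefore,

$$E\le K\varepsilon^\beta d. \tag{18}$$

**Step 6: Abel inversion.** By (15) and (16), for almost every $\xi$ the quantity

$$\int_{[0,\xi)}(\xi-x)^{\beta-1}\operatorname{Im}\bigl(\omega N_j(\xi,x)\bigr)\,d\nu_j(x)$$

is independent of $j$. Multiply by $(\sigma-\xi)^{-\beta}$ and integrate over $0<\xi<\sigma$. By Fubini's theorem, $\int_{[0,\sigma)}\operatorname{Im}(\omega\hat N_j(\sigma,x))\,d\nu_j(x)$ is independent of $j$, where

$$\hat N_j(\sigma,x)=\frac{\sin\pi\beta}{\pi}\int_0^1\theta^{\beta-1}(1-\theta)^{-\beta}N_j\bigl(x+\theta(\sigma-x),x\bigr)\,d\theta.$$

This is an average as in property 2, so (17) holds for $\hat N_j$. Since $\operatorname{Im}\omega=\sin\pi\beta$, for every $\sigma\in[0,\varepsilon]$ we have

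$$
\begin{aligned}
\sin(\pi\beta)\,(\nu_1-\nu_2)([0,\sigma))
={}&-\int_{[0,\sigma)}\operatorname{Im}\bigl(\omega(\hat N_1-1)\bigr)\,d(\nu_1-\nu_2)\\
&-\int_{[0,\sigma)}\operatorname{Im}\bigl(\omega(\hat N_1-\hat N_2)\bigr)\,d\nu_2 .
\end{aligned}
$$

Take the total variation in $\sigma$. On the left it equals $d\sin\pi\beta$. For each $x$, the function $\sigma\mapsto\mathbf 1_{\{\sigma>x\}}f(\sigma,x)$ has variation at most $\|f\|$. Hence (17) and (18) give

$$d\sin\pi\beta\le K\varepsilon^\beta d+KE\le K\varepsilon^\beta d.$$

Because $0<\beta<1$, we have $\sin\pi\beta>0$, so $d=0$ for small $\varepsilon$. Then $E=0$ by (18), and $\tau'=1$ by (14). Thus $\tau$ is the identity, and $\mu_1=\mu_2$ on $[0,\varepsilon)$. This proves (9). ∎

### D. Proofs of Corollaries 1–3

*Corollary 1.* The function $G_1$ strictly increases along scaling orbits. So $t=h/a^n$ is injective on the arc, and its values cover an interval. On that interval $g_2/g_1$ is constant. By homogeneity, (5) holds on an open set, and Theorem 1 applies. ∎

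*Corollary 2.* Equation (4) says that $g=t+L+x^*(k^n-1)$. Substituting this into (10) gives

$$n(t+L-x^*)\,k'=k-1+(x^*)'\,k\,(k^n-1).$$

Since $t+L-x^*>0$, one value of $k=q_L/q_0$ determines $k$, and hence $g$, on the interval. Theorem 1 then determines $\mu$.

If $x^*$ is constant, the solution is $k=1+C(t+L-x^*)^\beta$ with $C>0$. Then $g$ agrees with the inlet head for $C\delta_{L-x^*}$, so $\mu=C\delta_{L-x^*}$. The converse follows directly from (4). ∎

*Corollary 3.* For $p<2$ this is Theorem 1. Let $p>2$. The case $\mu=0$ is recognized by $Q=a$, so assume that $\mu\ne0$.

Exchange $(H,s)$ with $(q,m)$ in (2). The result is a pipe of resistance $|\mu|$, with friction exponent $p-1>1$ and leak exponent $1/(p-1)$, possibly followed by a leak at its inlet. Its inlet head is $Q$, which that last leak does not affect. By Theorem 1, $Q$ determines the path $(s(r),m(r))$ up to the point where $m$ first reaches $|\mu|$. This determines $\mu$. ∎

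### E. Proof of Theorem 2

We first reduce (a) to (b). Exchanging the snapshots multiplies both $H_i^*$ by $\kappa$. Replacing the second snapshot by a proportional one leaves both unchanged. Neither operation affects whether the denominators vanish. We may thus assume that $\tilde z>z$ at the outlet. The same then holds at the inlet, by uniqueness for (3), and this means that $\tilde H_L>B_LH_L$. Scaling the second snapshot up sufficiently gives (b).

Assume (b). Along the pipe, put

$$A=\tilde H/H,\qquad\alpha=A^\beta,\qquad b=\tilde q/q,\qquad W=\tilde H-b^nH.$$

By (2),

$$\dot A=(b^n-A)\frac{\dot H}{H},\qquad\dot b=(\alpha-b)\frac{\dot q}{q},\qquad\dot W=-nb^{n-1}H\,\dot b. \tag{19}$$

At the inlet, $A>b^n$ and $\alpha>b^{n\beta}\ge b$. While both inequalities hold, $\dot A\le0\le\dot b$, so they only improve toward the outlet. Hence they hold everywhere, $\alpha$ is nonincreasing, and $b$ is nondecreasing with $b\ge b_0\ge1$. On the rectangle $\mathcal R=[\alpha_L,\alpha_0]\times[b_0,b_L]$, every point $(y,b)$ satisfies $y^{1/\beta}>b^n$ and $y>b\ge1$.

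Set $\alpha_*=\kappa^\beta$. Since $\dot{\tilde q}=\alpha\dot q$, the number $\alpha_*$ is a weighted mean of $\alpha$. In particular $\kappa>b^n$ throughout, and $H_i^*=W_i/(\kappa-b_i^n)>0$. Choose $r_*$ with $\alpha(r_*)=\alpha_*$, and let $b_*=b(r_*)$.

The definition of $\kappa$ says that $q_L(\alpha_*-b_L)=q_0(\alpha_*-b_0)$. Thus $\log(q_L/q_0)=\int\dot b/(\alpha_*-b)\,dr$. By (19), this logarithm also equals $\int\dot b/(\alpha-b)\,dr$. Subtracting,

$$\int\dot b\int_{\alpha}^{\alpha_*}\frac{dy}{(y-b)^2}\,dr=0. \tag{20}$$

Since $W=H(A-b^n)$, the last equation in (19) gives

$$
\log\frac{H_0^*}{H_L^*}=\int nb^{n-1}\dot b\left(\frac1{A-b^n}-\frac1{\kappa-b^n}\right)dr
=\int\dot b\int_\alpha^{\alpha_*}\frac{\psi(y,b)}{(y-b)^2}\,dy\,dr, \tag{21}
$$

where

$$
\psi=\frac n\beta\,\frac{b^{n-1}y^{1/\beta-1}(y-b)^2}{(y^{1/\beta}-b^n)^2}=\frac n\beta\,\frac{\sinh^2X}{\sinh^2Y},\qquad
X=\tfrac12\log\frac yb,\quad Y=\tfrac12\log\frac{y^{1/\beta}}{b^n}.
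$$

On $\mathcal R$ we have $0<Y\le X/\beta\le nX$. The function $\coth u$ decreases and $u\coth u$ strictly increases for $u>0$. Since $\beta\le 1<n$, it follows that

$$
\frac{\partial\log\psi}{\partial\log y}=\coth X-\frac1\beta\coth Y\le0,\qquad
\frac{\partial\log\psi}{\partial\log b}=n\coth Y-\coth X>0.
$$

By (20), we may replace $\psi$ in (21) by $\psi-\psi(\alpha_*,b_*)$. For $r>r_*$, we have $\alpha\le y\le\alpha_*$ and $b\ge b_*$, so this difference is nonnegative. For $r<r_*$ it is nonpositive, and the inner integral runs backward. In both cases the inner integral is nonnegative. Therefore $H_0^*\ge H_L^*$.

The inner integral is strictly positive when $\alpha\ne\alpha_*$ and $b\ne b_*$. Also, $\dot b=0$ almost everywhere on $\{b=b_*\}$. Hence equality forces $\alpha=\alpha_*$ for almost every $r$ with $\dot b>0$, that is, with $\dot m>0$. By (19), $\alpha$ strictly decreases across any interval on which $s$ increases. So $\mu$ is concentrated at one position.

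Conversely, for a single leak (7) gives $H_0^*=H_L^*=H_\lambda$, and (8) follows from (1). ∎

### F. Proof of Theorem 3

We first construct coordinates for the steady states of the first network near the given one. For a non-root vertex $v$, let $H_v$ be its head, $a_v$ the total flow leaving it, and $d_v$ the vector of consumer flows at or below it. We claim that the states of the subtree below $v$ are parametrized smoothly by $(H_v,d_v)$, and that

$$a_v=\varphi_v(H_v,d_v),\qquad\partial_H\varphi_v\ge0,\qquad\partial_i\varphi_v>0,$$

where $\partial_i$ is the derivative in any component of $d_v$.

This is clear for a consumer. Suppose that it holds for $v$, and consider the pipe from its parent $u$. We have $H_u=G(H_v,\varphi_v)$. By Lemma 1, the derivative of this expression in $H_v$ is

$$\gamma=G_h+G_a\,\partial_H\varphi_v>0.$$

So $H_u$ can replace $H_v$ as a coordinate. In the coordinates $(H_u,d_v)$, the inflow $Q$ has a nonnegative derivative in $H_u$. Since $\det DT=1$, its derivative in the $i$th consumer flow is $\partial_i\varphi_v/\gamma>0$. Summing over the pipes that leave $u$ proves the claim by induction. It follows that the states of the whole network are parametrized by the consumer flows and the head at any one chosen vertex.

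We now identify the pipes from the consumers upward. Let $u$ be a vertex such that all pipes below its children are already known to agree. For each child $v$, the pair $(H_v,a_v)$ is the same in both networks, because it can be computed from the readings. Let $e$ be the pipe from $u$ to $v$, and choose one consumer flow $d$ at or below $v$. With the other consumer flows fixed, $(H_u,d)$ are local coordinates in the $(H_v,a_v)$-plane. Here $H_u$ is the head in the first network.

If $u$ is the root, its head is a reading. Thus $G_{e,1}=G_{e,2}$ on an open set, and Theorem 1 identifies $e$.

Otherwise, $u$ has another child $w$, reached by a pipe $f$. Varying $d$ with $H_u$ fixed does not change $(H_w,a_w)$. Hence it does not change the head at $u$ in the second network, which is

$$G_{f,2}(H_w,a_w)=G_{e,2}(H_v,a_v).$$

So $G_{e,1}=H_u$ and $G_{e,2}$ are both independent of $d$ in the coordinates $(H_u,d)$. This gives (5) on an open set, and Theorem 1 again identifies $e$. The induction reaches every pipe. ∎
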